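# On the Classes of Compact Sets That Can Replace Convex Sets in Systems of Quasi-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which topological conditions can replace convexity of the values in three existence theorems in Euclidean spaces: Kakutani's theorem, Debreu's theorem for games, and the theorem for systems of generalized vector quasi-equilibrium problems with set-valued parameter maps. Consider a class of finite-dimensional compact sets which contains the singletons and is closed under homeomorphisms, finite products and suspension. Each of the three theorems holds for this class if and only if, for every $d$, there is a number $n$, equal to zero or to a prime power, such that no member of dimension at most $d$ has a copy of $\mathbb Z/n$ in its reduced Čech cohomology with coefficients in $\mathbb Z/n$. For games and systems, and for topologically invariant classes of compact Euclidean neighborhood retracts containing the singletons, products and suspensions are not needed, and the criterion is rational acyclicity. The existence results, with one number $n$ for each player, extend to arbitrary index sets and infinite-dimensional spaces. They allow values which are acyclic over no field.

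**Key words:** acyclic map, Debreu type equilibrium problem, Eilenberg–Montgomery theorem, nilpotence theorem, Φ-condensing map, system of generalized vector quasi-equilibrium problems

## 1. Introduction and Formulations

Systems of vector quasi-equilibrium problems were introduced by Ansari et al. [1]. Peng et al. [2], building on Hou et al. [3], extended them to set-valued data. A main purpose of this literature is to weaken the convexity assumptions under which equilibria of Debreu type exist.

The same purpose is older in fixed point theory. Eilenberg and Montgomery [5] and Begle [6] replaced the convex values in Kakutani's theorem [4] by values acyclic over a field, and Debreu [7] applied this to games. Acyclicity over a field remains the standard topological hypothesis on the values; see [8] and the recent equilibrium theorem of Blagojević and Schütte [9]. Homological conditions on the whole graph of a map are used in [10, 11]. In the other direction, maps without fixed points are known for particular values, such as spheres [8, 12]. We know of no earlier characterization of the values that can be allowed. We give one here.

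We write $coA$ and $intA$ for the convex hull and the interior of $A$. Let $I$ be an index set, and let $X=\prod_{i\in I}X_i$, $Y=\prod_{i\in I}Y_i$ and $X^i=\prod_{j\ne i}X_j$. For each $i\in I$, let $Z_i$ be a topological vector space, and let
$$D_i:X\to2^{X_i},\quad T_i:X\to2^{Y_i},\quad C_i:X\to2^{Z_i},\quad \Psi_i:X\times Y\times X_i\to2^{Z_i}.$$
The four *systems of generalized vector quasi-equilibrium problems* (in short, SGVQEP) of [2] ask for $(x,y)\in X\times Y$ such that, for each $i$, we have $x_i\in D_i(x)$, $y_i\in T_i(x)$ and, for all $z_i\in D_i(x)$, respectively,

(I) $\Psi_i(x,y,z_i)\cap(-intC_i(x))=\emptyset$;

(II) $\Psi_i(x,y,z_i)\not\subseteq-intC_i(x)$;

(III) $\Psi_i(x,y,z_i)\subseteq C_i(x)$;

(IV) $\Psi_i(x,y,z_i)\cap C_i(x)\neq\emptyset$.

For the type under consideration, let $P_i(x,y)$ be the set of $z_i\in X_i$ for which the relation fails. We use the following hypotheses, for each $i\in I$.

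(H1) $X_i$ is a nonempty compact convex subset of a Hausdorff topological vector space, and $Y_i$ is a compact Hausdorff space.

(H2) $D_i$ has nonempty convex values and open lower sections, and $\{x:x_i\in D_i(x)\}$ is closed.

(H3) $P_i$ has open lower sections, and $x_i\notin coP_i(x,y)$ for all $(x,y)$.

(H4) $T_i$ has a closed graph and nonempty values.

The second part of (H3) is the partial diagonal quasiconvexity of [2]. In [2] the parameter maps $T_i$ have convex values and open lower sections.

A *Debreu game* consists of compact convex sets $X_i$, continuous maps $D_i:X^i\to2^{X_i}$ with nonempty compact values, and continuous costs $\phi_i:X\to\mathbb R$. The *best reply set* of player $i$ at $x^i$ is the set of minimizers of $\phi_i(x^i,\cdot)$ on $D_i(x^i)$. An *equilibrium* is a profile of best replies. We call a game or a system *Euclidean* if $I$ is finite and all the sets $X_i$, $Y_i$ are nonempty compact convex subsets of Euclidean spaces.

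The following properties of a class $\mathcal V$ of nonempty compact sets are the subject of this paper.

**(K)** Every set-valued map of a nonempty compact convex subset of a Euclidean space into itself, with closed graph and values in $\mathcal V$, has a fixed point.

**(N)** Every Euclidean Debreu game whose best reply sets lie in $\mathcal V$ has an equilibrium.

**(S)** Every Euclidean SGVQEP which satisfies (H1)–(H4), and whose maps $T_i$ have values in $\mathcal V$, has a solution.

Let $\mathcal Q$ consist of $0$ and the prime powers $p^r$, $r\geq1$. For $n\in\mathcal Q$, say that a compact space $V$ has an *$n$-hole* if some reduced Čech cohomology group $\tilde H^j(V;\mathbb Z/n)$ has a subgroup isomorphic to $\mathbb Z/n$. Here $\mathbb Z/0=\mathbb Z$. Our criterion is the following.

**(D)** For every $d$ there is $n\in\mathcal Q$ such that no member of $\mathcal V$ of dimension at most $d$ has an $n$-hole.

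Let $\mathcal V$ consist of finite-dimensional compact metrizable spaces, contain the singletons and be closed under homeomorphisms. Our main results are as follows.

(a) If $\mathcal V$ is also closed under finite products and suspension, then (K), (N), (S) and (D) are equivalent (Theorem 4.1). Among such classes with these properties, that of the rationally acyclic spaces is the only maximal one, but it does not contain all the others (Corollary 4.1).

(b) If $\mathcal V$ consists of Euclidean neighborhood retracts, then, without further closure assumptions, each of (N) and (S) holds if and only if all members are rationally acyclic (Theorem 4.2).

(c) Absence of $n_i$-holes, where $n_i$ may depend on the player, gives existence for arbitrary index sets. This holds under (H1)–(H4) (Theorem 3.1), and for Φ-condensing problems in locally convex spaces (Theorems 3.2 and 5.1).

The necessity statements in (a) and (b) are the main contribution. They rest on the nilpotence theorem of Devinatz, Hopkins and Smith [13, 14]. Some closure assumption is needed in (a); see Remark 4.2.

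Section 2 collects definitions and quoted results. Section 3 proves existence, and Section 4 proves the characterizations. Section 5 applies the results to equilibrium problems of Debreu type.

## 2. Preliminaries

**DEFINITION 2.1.** A *compactum* is a nonempty compact metrizable space of finite covering dimension. A *class* is a collection of compacta which contains the one-point space and is closed under homeomorphisms. A class is *stable* if it is closed under finite products and unreduced suspension.

Topological balls form a stable class. So do contractible compacta, and compacta acyclic over a given field.

**DEFINITION 2.2.** For $n\in\mathcal Q$, let $\mathcal A_n$ be the collection of nonempty compact Hausdorff spaces without $n$-holes. Let $\mathcal G_0$ be the collection of abelian torsion groups. Let $\mathcal G_{p^r}$ be the collection of direct sums of a $\mathbb Z[1/p]$-module and an abelian group annihilated by $p^{r-1}$.

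There are no nonzero homomorphisms, in either direction, between these two kinds of summands. Hence each $\mathcal G_n$ is closed under kernels and cokernels. It is also closed under direct sums, tensor products and torsion products. None of its members has a nonzero homomorphism to $\mathbb Z$.

**LEMMA 2.1.** *A nonempty compact Hausdorff space $V$ lies in $\mathcal A_n$ if and only if $\tilde H^j(V;\mathbb Z)\in\mathcal G_n$ for all $j$. The members of $\mathcal A_n$ are connected, $\mathcal A_n$ is closed under finite products and suspension, and $\mathcal A_{p^r}\subseteq\mathcal A_{p^{r+1}}$.*

*Proof.* The first assertion is clear for $n=0$. Let $n=p^r$, $t=p^{r-1}$ and $A^j=\tilde H^j(V;\mathbb Z)$. Write $A[k]$ for the kernel of multiplication by $k$. The universal coefficient theorem [15, Section II.15] gives
$$\tilde H^j(V;\mathbb Z/n)\cong A^j/nA^j\oplus A^{j+1}[n].$$
Thus $V\in\mathcal A_n$ if and only if each $A=A^j$ satisfies $tA=ptA$ and $A[pt]=A[t]$. These equalities say that $p$ acts bijectively on $tA$. In that case $A=A[t]\oplus tA\in\mathcal G_n$, and the converse is clear.

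A disconnected space has an $n$-hole in degree zero. The remaining assertions follow from the first one and the split Künneth formula [15, Section II.15]. □

In particular, $\mathcal A_0$ and $\mathcal A_p$ consist of the spaces acyclic over $\mathbb Q$ and over $\mathbb F_p$, respectively.

**EXAMPLE 2.1.** Let $\Omega_p$ be the $p$-adic solenoid, and let $M_q=S^1\cup_qe^2$ for a prime power $q$. Their only nonzero reduced integral cohomology groups are $\mathbb Z[1/p]$ and $\mathbb Z/q$. So $\Omega_p\in\mathcal A_n$ exactly when $n$ is a power of $p$, and $M_q$ has an $n$-hole exactly when $n\ne0$ divides $q$. The space $\Omega_2\times M_2$ lies in $\mathcal A_4$, but it is acyclic over no field.

**DEFINITION 2.3.** [2, 16]. A *measure of noncompactness* on a Hausdorff locally convex space assigns to each subset $A$ an element $\Phi(A)$ of a lattice with least element $0$, such that $\Phi(A)=0$ exactly for relatively compact $A$, $\Phi(\overline{co}A)=\Phi(A)$, and $\Phi(A\cup A')=\Phi(A)\vee\Phi(A')$. A set-valued map $T$ is *Φ-condensing* if $\Phi(T(A))\geq\Phi(A)$ implies that $A$ is relatively compact.

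We need two facts from dimension theory [17]. A compactum of dimension at most $d$ embeds in $\mathbb R^{2d+1}$. If a map $G\to A$ of compact metrizable spaces has fibers of dimension at most $w$, then $\dim G\le\dim A+w$.

A *tower* for a compactum $V\subset\mathbb R^l$ is a decreasing sequence $N_0\supseteq N_1\supseteq\cdots$ of compact polyhedral neighborhoods with intersection $V$, with a common base point in $V$. The Čech cohomology of $V$ is the direct limit of the cohomology groups of the $N_k$.

The remaining preliminaries are used only in Section 4. A *complex* is a pointed finite CW complex, and $\Sigma$ is the reduced suspension. We write $\mathbb S$ for the sphere spectrum, $\pi_j$ for stable homotopy groups, and $\{F,F'\}$ for the group of stable maps. A complex is also regarded as a spectrum. The following facts are standard; see [18].

**LEMMA 2.2.**

(i) (Freudenthal) *Let $a\geq2$. If $Z$ is $(a-1)$-connected and $\dim A\le2a-2$, then pointed homotopy classes of maps $A\to Z$ correspond bijectively to $\{A,Z\}$. A finite spectrum with cells in dimensions $a,\dots,2a-1$ is represented by a complex with the same cells.*

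(ii) (Serre) *The groups $\pi_j(\mathbb S)$, $j>0$, are finite. For finite spectra, $\{F,F'\}$ is finitely generated, and $\{F,F'\}\otimes\mathbb Q$ is the space of graded linear maps $H_*(F;\mathbb Q)\to H_*(F';\mathbb Q)$.*

(iii) (Duality) *A finite spectrum $F$ has a finite dual $F^\vee$, with cells in the opposite dimensions, and a map $\eta:\mathbb S\to F^\vee\wedge F$. The rule $f\mapsto(f\wedge1)\eta$ is a natural bijection $\{F^\vee,N\}\to\pi_0(N\wedge F)$.*

For a prime $p$ and $1\le h<\infty$, let $K(h)$ be Morava K-theory, a ring spectrum with coefficients $\mathbb F_p[v_h^{\pm1}]$, where $|v_h|=2p^h-2$. It is the cofiber of multiplication by $p$ on a spectrum $L(h)$ with coefficients $\mathbb Z_{(p)}[v_h^{\pm1}]$. Indeed, $L(h)$ is obtained by omitting the step that kills $p$ in the construction of $K(h)$ [19, Chapter V]. Put $K(\infty)=H\mathbb F_p$ and $L(\infty)=H\mathbb Z_{(p)}$.

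A *test theory* is $H\mathbb Q$ or one of the $K(h)$, for any prime $p$ and $1\le h\le\infty$. A test theory $K$ *detects* $u\in\pi_0(F)$ if the image of $u$ in $K_0(F)$ is nonzero.

**LEMMA 2.3.** [14, Theorem 3 and Section 2]. *Fix a prime $p$.*

(i) *If a map $e$ of finite spectra induces zero in rational homology and in $K(h)$-homology for all $1\le h\le\infty$, then the smash power $e^{\wedge k}$ vanishes after localization at $p$, for all large $k$.*

(ii) *If $F$ is finite and $K(\infty)$ detects $u\in\pi_0(F)$, then $K(h)$ detects $u$ for all large $h$.*

## 3. Existence Results

We begin with a coincidence lemma. Its proof refines the Vietoris–Begle argument of [5, 6] by working over the integers. The passage to products is the rational form of an argument used in [10].

**LEMMA 3.1.** *Let $B$ be a nonempty finite-dimensional compact convex set. For each $i\in I$, let $Y_i$ be a compact Hausdorff space, let $n_i\in\mathcal Q$, and let $T_i:B\to2^{Y_i}$ have a closed graph and values in $\mathcal A_{n_i}$. Then for every continuous $r:Y\to B$ there are $b\in B$ and $y\in\prod_iT_i(b)$ with $b=r(y)$.*

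*Proof.* We may assume that $m=\dim B\geq1$. Let $U$ be the relative interior of $B$, and let $\pi_i:G_i\to B$ be the projection of the graph of $T_i$.

*Step 1.* Consider the Leray spectral sequence with compact supports [15, Chapter IV],
$$E_2^{s,t}=H_c^s(U;\mathcal R^t)\ \Longrightarrow\ H_c^{s+t}(\pi_i^{-1}U;\mathbb Z).$$
The stalk of $\mathcal R^t$ at $b$ is $H^t(T_i(b);\mathbb Z)$. The values are connected, so $\mathcal R^0=\mathbb Z$. Hence the bottom row is $\mathbb Z$ for $s=m$ and zero otherwise.

For $t\geq1$ we have $E_2^{s,t}\in\mathcal G_{n_i}$. If $n_i=0$, this holds because $\mathcal R^t$ is a torsion sheaf and $H_c^s$ commutes with direct limits. If $n_i=p^a$, then Lemma 2.1, applied to the stalks, gives
$$\mathcal R^t=\mathcal R^t[p^{a-1}]\oplus p^{a-1}\mathcal R^t,$$
and $p$ acts invertibly on the second summand.

By induction on the page, all differentials into the bottom row vanish, and all terms with $t\geq1$ remain in $\mathcal G_{n_i}$. Therefore $\pi_i^*$ is injective on $H_c^m(U;\mathbb Z)$. Tensoring with $\mathbb Q$, we see that it is nonzero on $H_c^m(U;\mathbb Q)$.

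*Step 2.* Let $J\subseteq I$ be finite and nonempty. Put $G=\prod_{i\in J}G_i$, and let $\Pi:G\to B^J$ be the product of the projections. By the Künneth formula,
$$\Pi^*:H^{m|J|}(B^J,\partial(B^J);\mathbb Q)\to H^{m|J|}(G,\Pi^{-1}\partial(B^J);\mathbb Q)$$
is nonzero.

It follows that every continuous $g:G\to B^J$ agrees with $\Pi$ somewhere. Otherwise, identify $B^J$ with a Euclidean ball and push $\Pi$ to the boundary along the rays from $g$ through $\Pi$. This homotopy is stationary on $\Pi^{-1}\partial(B^J)$, so it gives $\Pi^*=0$.

*Step 3.* Fix $y_i\in Y_i$ for $i\notin J$, and apply Step 2 to $g((b_i,y_i)_{i\in J})=(r(y))_{i\in J}$. We find that the closed set
$$\{y\in Y:y_i\in T_i(r(y))\text{ for all }i\in J\}$$
is nonempty. Since $Y$ is compact, these sets have a common point. □

**THEOREM 3.1.** *Let $I$ be any index set, and consider an SGVQEP of any of the types* (I)–(IV) *which satisfies* (H1)–(H4). *Suppose that, for each $i$, there is $n_i\in\mathcal Q$ such that no value of $T_i$ has an $n_i$-hole. Then the system has a solution.*

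*Proof.* As in [2], put
$$S_i(x,y)=\begin{cases}D_i(x)\cap coP_i(x,y)&\text{if }x_i\in D_i(x),\\ D_i(x)&\text{otherwise.}\end{cases}$$
These sets are convex and do not contain $x_i$. The map $coP_i$ inherits open lower sections from $P_i$. Hence each set
$$S_i^{-1}(z)=(D_i^{-1}(z)\times Y)\cap\big((coP_i)^{-1}(z)\cup\{(x,y):x_i\notin D_i(x)\}\big)$$
is open.

Suppose that there is no solution. Then at each point of the compact set $\Gamma=\{(x,y):y\in\prod_iT_i(x)\}$ some $S_i$ is nonempty. So finitely many sets $U_\nu=S_{i_\nu}^{-1}(z_\nu)$ cover $\Gamma$. Choose continuous functions $\beta_\nu\geq0$ on $X\times Y$, vanishing outside $U_\nu$, whose sum is at most one everywhere and equals one on $\Gamma$.

Let $B_i=co\{z_\nu:i_\nu=i\}$ if this set is nonempty, and let $B_i$ be a point of $X_i$ otherwise. Then $B=\prod_iB_i$ is a polytope. Define $r:B\times Y\to B$ by
$$r_i(x,y)=x_i+\sum_{i_\nu=i}\beta_\nu(x,y)(z_\nu-x_i).$$
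Apply Lemma 3.1 to the maps $T_i|_B$ together with the identity map of $B$. We obtain $(x,y)\in\Gamma$ with $x=r(x,y)$. Some $\beta_\nu(x,y)$ is positive. For $i=i_\nu$, the equation $x_i=r_i(x,y)$ expresses $x_i$ as a convex combination of points of $S_i(x,y)$. This is a contradiction. □

**THEOREM 3.2.** *Let $I$ be any index set. For each $i$, let $X_i$ be a nonempty closed convex subset of a Hausdorff locally convex space. Let $T_i:X\to2^{X_i}$ be upper semicontinuous with values in $\mathcal A_{n_i}$, where $n_i\in\mathcal Q$. If $X$ is compact, or if $T=\prod_iT_i$ is Φ-condensing, then $T$ has a fixed point.*

*Proof.* There is a nonempty compact convex $A\subseteq X$ with $T(A)\subseteq A$. In the condensing case this is the usual reduction (see [16]). The smallest closed convex $T$-invariant set containing a given point $x_0$ satisfies $A=\overline{co}(T(A)\cup\{x_0\})$. So $\Phi(A)=\Phi(T(A))$, and $A$ is compact.

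Let $A_i$ be the projections of $A$, and let $O$ be a convex neighborhood of zero. Take a Schauder projection $r:A\to B$ into a polytope $B\subseteq A$, with $r(y)-y\in O$. Extend $r$ to $\prod_iA_i$ by Tietze's theorem. Lemma 3.1 gives $b\in B$ and $y\in T(b)\subseteq A$ with $b-y=r(y)-y\in O$. Since $O$ is arbitrary and the graph of $T|_A$ is compact, this graph meets the diagonal. □

*Remark 3.1.* If all the $n_i$ equal $0$, or all equal the same prime, Theorem 3.2 is the classical theorem for acyclic maps [8]. Example 2.1 shows that higher prime powers allow further values. The numbers $n_i$ may differ between players, but each must be chosen uniformly over the values of $T_i$; see Example 4.1.

## 4. Characterization Results

Fix a class $\mathcal V$. We study homotopies during which a point may split into a member of $\mathcal V$. As in [8], we describe set-valued maps by pairs of single-valued maps.

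**DEFINITION 4.1.** Let $A$ and $Z$ be complexes. A *span* $s:A\rightsquigarrow Z$ of *width* at most $w$ consists of a compact metrizable space $G$ and continuous maps $\pi:G\to A$ and $\varphi:G\to Z$ such that:

(i) every fiber of $\pi$ belongs to $\mathcal V$ and has dimension at most $w$;

(ii) the fiber over the base point is one point, which $\varphi$ sends to the base point.

Isomorphic spans are identified. A pointed map is a span with $G=A$.

A *homotopy* of spans is a span on $A\wedge[0,1]_+$, where $+$ denotes an added base point. We write $s\sim_ws'$ if $s$ and $s'$ are the ends of a homotopy of width at most $w$.

A pointed map $f$ is *negligible* if $f\sim_w*$ for some $w$, where $*$ is the constant map. An element of $\pi_0(F)$, with $F$ a finite spectrum, is *negligible* if it is represented by a negligible map $S^m\to Z$, where $Z$ is a complex representing $\Sigma^mF$.

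The following operations create no new fibers other than points:

- composing $\varphi$ with a map, or pulling $\pi$ back along a map;
- concatenating homotopies;
- adding spans on a sphere by means of the pinch map;
- taking the smash product with the identity of a complex.

Thus $\sim_w$ is an equivalence relation on spans of width at most $w$, and these operations respect it. Composing a span on either side with homotopic maps gives $\sim_w$-equivalent spans.

If $\mathcal V$ is closed under products, two spans also have a smash product, with total space $G\wedge G'$. Its fibers are points or products of two fibers, so the bounds on the widths add.

We write $\langle k\rangle$ for a pointed self-map of a sphere of degree $k$.

The first lemma reduces nonexistence to the construction of negligible elements. Its use of nilpotence is modelled on the proof of the thick subcategory theorem [14]. The link between inessential product maps and the absence of coincidences goes back to Holsztyński [20].

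**LEMMA 4.1.** *Suppose that every test theory detects some negligible element. Then* (N) *and* (S) *fail for $\mathcal V$. If $\mathcal V$ is closed under products,* (K) *also fails.*

*Proof. Step 1.* For $u:S^m\to Z$, let $C_u$ be the unreduced mapping cone, based at its vertex. Let $e_u:C_u\to S^{m+1}$ collapse $Z$. The coefficients of a test theory $K$ form a graded field. So, by the exact sequence of the cone, $K$ detects $u$ if and only if $\tilde K_*(e_u)=0$.

Take a negligible $u_0$ detected by $H\mathbb Q$. By Lemma 2.2(ii), the stable class of $e_{u_0}$ has finite order $\nu$. By the hypothesis and Lemma 2.3(ii), there are finitely many negligible elements $u_1,\dots,u_t$ such that every $K(h)$, at every prime dividing $\nu$, detects one of them.

After suspension, all the $u_j$ are defined on the same sphere $S^m$. Their sum $u:S^m\to Z=\bigvee_jZ_j$ is negligible, and it is detected whenever some $u_j$ is. Moreover, $e_u$ factors up to homotopy through $e_{u_0}$, so $\nu e_u=0$ stably. By Lemma 2.3(i), $e_u^{\wedge k}$ is stably zero for some $k$. Hence
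$$e_u^{\wedge k}\wedge1_{S^a}\ \text{ is null-homotopic for some }a.\tag{1}$$

*Step 2.* A homotopy $u\sim_w*$ yields a compactum $G_0$ with a map onto the unit ball of $\mathbb R^{m+1}$. The fibers lie in $\mathcal V$, the map is a homeomorphism over $S^m$, and $u$ extends to $\varphi:G_0\to Z$. Attach a collar $S^m\times[1,2]$ to both spaces. We get $\pi:G\to B_0$, where $B_0$ is the ball of radius two. Write $\partial G=\pi^{-1}\partial B_0$.

Now $G/\partial G$ is $G_0$ with a cone attached along $S^m$, so $\varphi$ induces $\psi:G/\partial G\to C_u$. Let $\bar\pi:G/\partial G\to B_0/\partial B_0$ be induced by $\pi$. Then $e_u\psi$ equals $\bar\pi$ followed by the collapse of the unit ball, and this collapse is a homotopy equivalence.

Put $G'=G^k\times[-1,1]^a$, $B'=B_0^k\times[-1,1]^a$ and $\Pi'=\pi^k\times1$. By (1), the map
$$G'/\Pi'^{-1}\partial B'\to B'/\partial B'$$
induced by $\Pi'$ is null-homotopic.

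Put $B=B'\times[-1,1]$ and $\Pi=\Pi'\times1$. The null-homotopy is a map $H:G'\times[-1,1]\to B'/\partial B'$ which equals $\kappa\Pi$ on $\Pi^{-1}\partial B$. Here $\kappa:\partial B\to B'/\partial B'$ collapses the complement of the open bottom face. Since $\kappa$ is a homotopy equivalence, Borsuk's homotopy extension theorem gives
$$\rho:G^k\times[-1,1]^{a+1}\to\partial B,\qquad\rho=\Pi\ \text{ on }\Pi^{-1}\partial B.$$

*Step 3.* Let $Y_1=\dots=Y_k$ be a cube containing a copy of $G$, and let $Y_{k+1}=[-1,1]^{a+1}$. For $b=(b_1,\dots,b_{k+1})\in B$, put
$$T_i(b)=\pi^{-1}(b_i)\quad(i\le k),\qquad T_{k+1}(b)=\{b_{k+1}\}.$$
These maps have closed graphs and values in $\mathcal V$. Extend $-\rho$ to a continuous $r:Y\to B$. Then
$$\text{there are no }b\in B\text{ and }y\in\textstyle\prod_iT_i(b)\text{ with }b=r(y).\tag{2}$$
Indeed, such points would satisfy $\Pi(y)=b=-\rho(y)\in\partial B$. This gives $\rho(y)=b$ and $b=0\notin\partial B$.

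*Step 4.* Let player $0$ choose $b\in B$ at cost $\|b-r(y)\|$. Let player $i\geq1$ choose $y_i\in Y_i$ at a cost equal to the distance from $(b,y_i)$ to the graph of $T_i$. The best reply sets are $\{r(y)\}$ and $T_i(b)$. By (2), property (N) fails.

For (S), take $X_0=B$, and let $Y_0$ and the remaining $X_i$ be points. Put $D_i\equiv X_i$, $Z_i=\mathbb R$, $C_i\equiv[0,\infty)$, and
$$\Psi_0(x,y,z)=\{\|z-r(y)\|-\|x_0-r(y)\|\},\qquad\Psi_i\equiv\{0\}\quad(i\geq1).$$
The four types coincide, (H1)–(H4) hold, and a solution would contradict (2).

Finally, $(b,y)\mapsto\{r(y)\}\times\prod_iT_i(b)$ has no fixed point. Its values lie in $\mathcal V$ if $\mathcal V$ is closed under products. □

The next lemma is the source of negligible maps. Its hypothesis is a set-valued version of the approaching maps of strong shape theory.

**LEMMA 4.2.** *Let $V\in\mathcal V$ have a tower $(N_k)$, and let $a\geq0$. If $a>0$, assume that $\mathcal V$ is stable. Let $s_k:A\rightsquigarrow\Sigma^aN_k$ be spans, with $s_0$ a map. Suppose that $s_k\sim_ws_{k+1}$ as spans into $\Sigma^aN_k$, with $w$ independent of $k$. Then $\Sigma s_0\sim_{w'}*$, where $w'=\max\{w,a+\dim V\}$.*

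*Proof.* Let $V'$ and $N_k'$ be the $a$-fold unreduced suspensions. Then $V'\in\mathcal V$ and $V'=\bigcap_kN_k'$. The quotient maps $N_k'\to\Sigma^aN_k$ are pointed homotopy equivalences which commute with the inclusions. So we may replace $\Sigma^aN_k$ by $N_k'$.

Place the $k$th homotopy over $[1-2^{-k},1-2^{-k-1}]$ and concatenate. We obtain a locally compact separable metrizable space $G'$, a proper map $\pi':G'\to A\times[0,1)$, and a map $\varphi':G'\to N_0'$. Let $G'\cup\{\infty\}$ be the one-point compactification, and let $v\in V'$ be the base point.

Inside $A\times[0,2]\times N_0'\times(G'\cup\{\infty\})$, let $G$ be the union of the three sets
$$\{(\pi'g,\varphi'g,g):g\in G'\},\qquad A\times\{1\}\times V'\times\{\infty\},\qquad A\times[1,2]\times\{v\}\times\{\infty\}.$$
The $k$th homotopy takes values in $N_k'$, so $G$ is closed, and hence compact. Its fibers over $A\times[0,2]$ are fibers of $\pi'$, copies of $V'$, or points.

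After a disjoint base point is added, the projection to $N_0'$ shows that $s_0\varepsilon\sim_{w'}*$, where $\varepsilon:A_+\to A$ is the natural map. Now suspend, and precompose with a homotopy section of $\Sigma\varepsilon$. Such a section exists because $\Sigma(A_+)\simeq\Sigma A\vee S^1$. □

**LEMMA 4.3.** *Let $\mathcal V$ be stable, and let $V\in\mathcal V$ have a tower $(N_k)$ in $\mathbb R^l$. Let $F$ be a finite spectrum with cells in dimensions between $-l$ and $l$. If $(y_k)\in\varprojlim\pi_0(N_k\wedge F)$, then $y_0$ is represented by a map $f:S^{m_0}\to Z$ with $f\sim_w*$. Here $m_0$ and $w$ depend only on $l$, and $\dim Z\le m_0+2l$.*

*Proof.* Put $a=3l+2$. By Lemma 2.2(i), $\Sigma^aF^\vee$ and $\Sigma^aF$ are represented by complexes $A$ and $A'$. By Lemma 2.2(i) and (iii), the $y_k$ correspond to maps $f_k:A\to\Sigma^aN_k$, with $f_{k+1}$ homotopic to $f_k$ in $\Sigma^aN_k$. Lemma 4.2 gives $\Sigma f_0\sim_{a+l}*$.

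The duality map $\eta$ is represented by a map $S^{2a+1}\to\Sigma A\wedge A'$, again by Lemma 2.2(i). Its composite with $\Sigma f_0\wedge1_{A'}$ is the required map. □

For a prime power $q$, let $\mathbb M=\mathbb S\cup_qe^1$ be the Moore spectrum, and let $\iota:\mathbb S\to\mathbb M$ be the inclusion. The next lemma uses the fact that the stable Hurewicz map is invertible up to a factor depending only on the dimension; see [21] for explicit bounds.

**LEMMA 4.4.** *For every $d$ there is an integer $c\geq1$ with the following property. Let $q$ be a prime power, and let $V$ be a compactum of dimension at most $d$ with a $q$-hole. Then there are a tower $(N_k)$ for $V$ in $\mathbb R^{2d+1}$, an integer $0\le j\le d$, an element $(y_k)\in\varprojlim\pi_j(N_k\wedge\mathbb M)$, and a stable map $\gamma:N_0\wedge\mathbb M\to\Sigma^j\mathbb M$ with $\gamma y_0=c\,\Sigma^j\iota$.*

*Proof.* Put $l=2d+1$. Take $\xi\in\tilde H^j(V;\mathbb Z/q)$ of order $q$, and a tower such that $\xi$ extends to a class on $N_0$, also denoted by $\xi$. The ring $\mathbb Z/q$ is self-injective, so some homomorphism $\tilde H^j(V;\mathbb Z/q)\to\mathbb Z/q$ sends $\xi$ to $1$. By the duality of homology and cohomology over $\mathbb Z/q$, it gives compatible classes $x_k\in\tilde H_j(N_k;\mathbb Z/q)$ with $\xi(x_0)=1$.

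Let $\mathbb S'$ be the Postnikov section of $\mathbb S$ which retains the homotopy groups of degree at most $l$. The fiber of $\mathbb S'\to H\mathbb Z$ has finitely many nonzero homotopy groups, all finite. So its identity map has finite order $b$, which depends only on $d$. Hence multiplication by $b$ on $H\mathbb Z$ lifts to a map $\theta:H\mathbb Z\to\mathbb S'$.

The fiber of $\mathbb S\to\mathbb S'$ is $l$-connected, and $j\le l$, $\dim N_k\le l$. Therefore the maps
$$\pi_j(N_k\wedge\mathbb M)\to\pi_j(N_k\wedge\mathbb M\wedge\mathbb S'),\qquad\{N_0,\Sigma^j\mathbb M\}\to\{N_0,\Sigma^j\mathbb M\wedge\mathbb S'\}$$
are bijective. Applying $\theta$, we obtain compatible $y_k\in\pi_j(N_k\wedge\mathbb M)$ lifting $bx_k$, and a map $\zeta:N_0\to\Sigma^j\mathbb M$ lifting $b\xi$.

The group $\pi_0(\mathbb M\wedge\mathbb M)\cong H_0(\mathbb M;\mathbb Z/q)$ is generated by $\iota\wedge\iota$. Since $\xi(x_0)=1$, we get
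$$(\zeta\wedge1)y_0=b^2\,\Sigma^j(\iota\wedge\iota).$$
The identity of $\mathbb M$ is annihilated by $2q$, and $\mathbb M\wedge\mathbb M$ is the cofiber of $q$ on $\mathbb M$. So multiplication by $2$ extends to $\mu:\mathbb M\wedge\mathbb M\to\mathbb M$. Take $\gamma=(\Sigma^j\mu)(\zeta\wedge1)$ and $c=2b^2$. □

We now show that spans can divide a fixed integer by every positive integer. It is essential that the dimensions do not depend on the divisor.

**LEMMA 4.5.** *Let $\mathcal V$ be stable. Suppose that, for every prime power $q$, some member of dimension at most $d$ has a $q$-hole. Then there are an even $m>d$ and integers $c\geq1$ and $w$ with the following property. For every $n\geq1$ there is a span $u_n:S^m\rightsquigarrow S^m$ of width at most $w$ such that*
$$\langle n\rangle u_n\sim_w\langle c\rangle.\tag{3}$$
*One can take $u_1=\langle c\rangle$.*

*Proof.* First let $n=q$ be a prime power. Apply Lemma 4.4, then apply Lemma 4.3 with $F=\Sigma^{-j}\mathbb M$, and compose with $\gamma$. By Lemma 2.2(i), the number of suspensions needed to represent $\gamma$ is bounded in terms of $d$. We obtain an even $m>d$ and numbers $c,w$, all depending only on $d$, such that
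$$\iota\langle c\rangle\sim_w*\quad\text{as maps }S^{m-1}\to C:=S^{m-1}\cup_qe^m.$$
Let this homotopy be given by $\pi:G\to S^{m-1}\times[0,1]$ and $\varphi:G\to C$. Denote its time variable by $t$. Let $\delta:C\to S^m$ collapse $S^{m-1}$.

By the homotopy extension property, there is a map $h:C\times[0,1]\to S^m$ which is constant on $C\times\{1\}$ and restricts to the quotient map $S^{m-1}\times[0,1]\to\Sigma S^{m-1}$. Then $h(\cdot,0)=g\delta$ for a self-map $g$ of $S^m$. The cellular boundary of $e^m\times[0,1]$ shows that $\deg g=\pm q$.

Consider the map $(z,s)\mapsto h(\varphi(z),s)$ on $G\times[0,1]$. It is constant for $s=1$, so it descends to the mapping cylinder of $\pi$. This cylinder lies over $S^{m-1}\times[0,1]^2$, and its fibers are fibers of $\pi$ or points. On the four sides of the square we have the following.

- On $s=0$, the given homotopy composed with $g\delta$.
- On $t=0$, an ordinary map inducing a self-map of $S^m$ of degree $\pm c$.
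- On $s=1$ and on $t=1$, the constant map.

The two boundary paths from $(0,0)$ to $(1,1)$ are homotopic in the square with fixed ends. Pulling back along such a homotopy gives a span $u:S^m\rightsquigarrow S^m$ with $gu\sim_w\langle\pm c\rangle$. So $u_q=\langle\pm1\rangle u$ satisfies (3) for a suitable sign.

For general $n>1$, let $q$ run over the maximal prime powers dividing $n$. Choose integers $a_q$ with $\sum_qa_qn/q=1$, and put $u_n=\sum_q\langle a_q\rangle u_q$. Sums do not increase the width, and
$$\langle n\rangle u_n\sim_w\sum_q\langle a_qn/q\rangle\langle q\rangle u_q\sim_w\sum_q\langle a_qn/q\rangle\langle c\rangle\sim_w\langle c\rangle.\qquad\square$$

**THEOREM 4.1.** *For a stable class $\mathcal V$, the properties* (K), (N), (S) *and* (D) *are equivalent.*

*Proof.* Assume (D). In a Euclidean problem the values have bounded dimension, so they all lie in one $\mathcal A_n$. Theorem 3.1 gives (S), and Theorem 3.2 gives (K). Theorem 3.2 also gives (N), because best reply maps are upper semicontinuous by Berge's theorem.

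Now assume that (D) fails. Then there is $d$ such that, for every $n\in\mathcal Q$, some member of dimension at most $d$ has an $n$-hole. By Lemma 4.1, it suffices to show that every test theory detects a negligible element.

*Step 1: rational homology.* Take $V\in\mathcal V$ with $\dim V\le d$ and $\tilde H^j(V;\mathbb Q)\ne0$. For a suitable tower there are compatible classes $x_k\in\tilde H_j(N_k;\mathbb Q)$ with $x_0\neq0$.

We choose $g_k\in\pi_j(N_k)$, with rational Hurewicz image a positive multiple of $x_k$, and integers $d_k\geq1$, such that
$$g_{k+1}=d_kg_k\quad\text{in }\pi_j(N_k).\tag{4}$$
This is done inductively. Lemma 2.2(ii) gives $g_{k+1}$ and $d_k$ for which (4) holds up to torsion, and we multiply both by the order of the error. Put $n_0=1$ and $n_{k+1}=d_kn_k$.

Take $m,c,w$ and $u_n$ from Lemma 4.5, and set
$$t_k=u_{n_k}\wedge\langle c\rangle:S^{2m}\rightsquigarrow S^{2m}.$$
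Write $n=n_k$ and $n'=n_{k+1}$. By (3), with all homotopies of width at most $2w$,
$$\begin{aligned}t_k&\sim(1\wedge\langle n'\rangle)(u_n\wedge u_{n'})\\&\sim(\langle n\rangle\wedge\langle d_k\rangle)(u_n\wedge u_{n'})\\&\sim\langle d_k\rangle(\langle c\rangle\wedge u_{n'})\\&\sim\langle d_k\rangle t_{k+1}.\end{aligned}\tag{5}$$
The last step uses that the interchange map of $S^m\wedge S^m$ is homotopic to the identity, since $m$ is even.

As $m>j$, Lemma 2.2(i) represents $g_k$ by a map $S^{2m}\to\Sigma^{2m-j}N_k$. It also turns (4) into a homotopy between $g_{k+1}$ and $g_k\langle d_k\rangle$. By (5), the spans $s_k=g_kt_k$ satisfy $s_k\sim_{2w}s_{k+1}$ in $\Sigma^{2m-j}N_k$.

The span $s_0$ is a map representing $c^2g_0$. By Lemma 4.2 its suspension is negligible, and $H\mathbb Q$ detects it.

*Step 2: the theories $K(h)$.* Fix $p$ and $1\le h\le\infty$, and write $K=K(h)$ and $L=L(h)$. Take $c$ from Lemma 4.4, and a power $q$ of $p$ which does not divide $c$. Apply that lemma to a member of dimension at most $d$ with a $q$-hole.

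Let $\mathbb S\to L$ represent $1\in\pi_0(L)$. The image of $c\iota$ in $\pi_0(\mathbb M\wedge L)=\mathbb Z/q$ is nonzero. Since $\gamma y_0=c\,\Sigma^j\iota$, it follows that
$$\varprojlim\pi_j(N_k\wedge\mathbb M\wedge L)\neq0.$$
The spectrum $\mathbb M\wedge L$ is built from finitely many copies of $K$ by cofiber sequences. All groups in the resulting exact sequences are finite, so inverse limits preserve exactness. Hence $\varprojlim\tilde K_j(N_k)\neq0$. After discarding initial terms of the tower, there is a compatible sequence $x_k\in\tilde K_j(N_k)$ with $x_0\neq0$.

Let $l=2d+1$, and let $K'\to K$ be the connective cover which retains the homotopy groups of degree at least $j-l$. Since $\dim N_k\le l$, the map $\pi_j(N_k\wedge K')\to\tilde K_j(N_k)$ is onto.

The spectrum $K'$ is bounded below and has finite homotopy groups, so it has a CW structure with finite skeleta. Let $F$ be its $(j+1)$-skeleton. Then
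$$\pi_j(N_k\wedge F)\cong\pi_j(N_k\wedge K')\to\tilde K_j(N_k)$$
is a surjection of finite groups for every $k$. Therefore $(x_k)$ lifts to a compatible sequence $z_k\in\pi_j(N_k\wedge F)$.

By Lemma 4.3, applied to $\Sigma^{-j}F$ and a large enough ambient dimension, $z_0$ is negligible. The map $F\to K$ and the multiplication of $K$ send the image of $z_0$ in $K_j(N_0\wedge F)$ to $x_0\neq0$. So $K$ detects $z_0$. □

**THEOREM 4.2.** *Let $\mathcal V$ be a class of compact Euclidean neighborhood retracts, not necessarily stable. Then each of* (N) *and* (S) *holds if and only if every member of $\mathcal V$ is rationally acyclic.*

*Proof.* Sufficiency follows from Theorems 3.1 and 3.2.

Suppose that $V\in\mathcal V$ is not rationally acyclic. Take a tower such that $N=N_0$ retracts onto $V$, and let $f:N\to N$ be the retraction followed by the inclusion. Apply Lemma 4.2 with $a=0$ and with every $s_k$ equal to the retraction. It shows that $\Sigma f$ is negligible. Hence
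$$u=(f\wedge1)\eta\in\pi_0(N\wedge N^\vee)$$
is negligible.

By duality, the image of $u$ in $K_0(N\wedge N^\vee)$ is the composite of $f$ with the unit $N\to K\wedge N$. If this composite is zero, then $\tilde K_*(f)=0$, and so $\tilde K_*(V)=0$.

This does not happen for $K=H\mathbb Q$. For $K=K(h)$, the groups $\widetilde{L(h)}_j(V)$ are finitely generated over $\mathbb Z_{(p)}$, because $V$ is a retract of $N$. One of them is rationally nonzero. Its quotient by $p$ is then nonzero, and this quotient embeds in $\tilde K_j(V)$. Thus every test theory detects $u$, and Lemma 4.1 applies. □

**COROLLARY 4.1.** *Among the stable classes with property* (K), *the class of rationally acyclic compacta is the only maximal one. It is not the largest.*

*Proof.* This class contains every $M_q$, and $\dim M_q=2$. So (D) fails as soon as a compactum with a $0$-hole is added, and the class is maximal. It omits $\Omega_2$, which lies in the stable class of $\mathbb F_2$-acyclic compacta.

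Let $\mathcal V$ be a stable class with property (K) and with a member $V\notin\mathcal A_0$. For each $d\geq\max\{2,\dim V\}$, its members of dimension at most $d$ lie in some $\mathcal A_{p^r}$. In particular, some $M_q$ is not in $\mathcal V$.

Let $\mathcal V'$ be the stable class generated by $\mathcal V$ and $M_q$. Each member of $\mathcal V'$ of dimension at most $d$ is built from $M_q$ and from members of $\mathcal V$ of dimension at most $d$. By Lemma 2.1, it lies in $\mathcal A_{p^r}$ once $r$ is increased so that $p^r>q$. Hence $\mathcal V'$ satisfies (D), and $\mathcal V$ is not maximal. □

**EXAMPLE 4.1.** The stable class generated by $\Omega_2$ and $\Omega_3$ does not have property (K). Nevertheless, by Theorem 3.2, a Euclidean game has an equilibrium if each player's best reply sets are all $\mathbb F_2$-acyclic or all $\mathbb F_3$-acyclic.

The stable class generated by $\Omega_2$ and finitely many of the spaces $M_{2^r}$ has property (K). The one generated by $\Omega_2$ and all the $M_{2^r}$ does not, although each of its members lies in some $\mathcal A_{2^r}$.

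*Remark 4.1.* Suppose that a stable class is generated by compacta of bounded dimension. By Lemma 2.1, condition (D) then places the whole class in one $\mathcal A_n$. For such a class, the Euclidean property (K) therefore implies the infinite-dimensional conclusions of Theorems 3.1 and 3.2.

*Remark 4.2.* Stability cannot simply be omitted from Theorem 4.1. Let $\mathcal V$ consist of the rationally acyclic compacta and the copies of $\Omega_2$. Then (D) fails for $d=2$.

First integral cohomology groups are torsion-free. So, in Step 1 of Lemma 3.1, the stalks of $\mathcal R^1$ are $0$ or $\mathbb Z[1/2]$, while $\mathcal R^t$ is a torsion sheaf for $t\geq2$. Every differential into the bottom row thus starts from a $\mathbb Z[1/2]$-module or from a torsion group, and it vanishes. The rest of Section 3 is unchanged, so (K), (N) and (S) hold. We make no claim to classify the classes that are neither stable nor made of neighborhood retracts.

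## 5. Applications

Let $\phi_i:X\times Y\to Z_i$, and write $\phi_i(x^i,y,z_i)$ for its value when $x_i$ is replaced by $z_i$. The generalized Debreu type equilibrium problem of [2] (in short, G-Debreu VEP) asks for $(x,y)$ such that, for each $i$,
$$x_i\in D_i(x),\quad y_i\in T_i(x),\quad\phi_i(x^i,y,z_i)-\phi_i(x,y)\notin-intC_i(x)\quad\forall z_i\in D_i(x).$$
The next result requires neither convex constraint sets nor quasiconvex costs.

**THEOREM 5.1.** *Let $I$ be any index set, and let $X_i$ and $Y_i$ be nonempty closed convex subsets of Hausdorff locally convex spaces. Suppose that $X\times Y$ is compact, or that $(x,y)\mapsto\prod_iD_i(x)\times\prod_iT_i(x)$ is Φ-condensing. For each $i$, assume that there are $n_i,n_i'\in\mathcal Q$ such that:*

(i) *$D_i$ is continuous with nonempty compact values, and $T_i$ is upper semicontinuous with values in $\mathcal A_{n_i}$;*

(ii) *$\phi_i$ is continuous, and there is a continuous $\xi_i:X\times Z_i\to\mathbb R$ with $\xi_i(x,u)<\xi_i(x,v)$ whenever $u-v\in-intC_i(x)$;*

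(iii) *for all $(x,y)$, the set $R_i(x,y)$ of minimizers of $\xi_i(x,\phi_i(x^i,y,\cdot))$ on $D_i(x)$ has no $n_i'$-hole.*

*Then the G-Debreu VEP has a solution.*

*Proof.* By Berge's theorem, $R_i$ is upper semicontinuous with nonempty compact values. Since $R_i(x,y)\subseteq D_i(x)$, the product of all the maps $R_i$ and $T_i$ inherits the condensing property. Theorem 3.2 gives $(x,y)$ with $x_i\in R_i(x,y)$ and $y_i\in T_i(x)$ for all $i$. By (ii), this point is a solution. □

The last result shows that, for polyhedral or semialgebraic best reply sets, no weaker condition on their topological type than rational acyclicity guarantees an equilibrium.

**THEOREM 5.2.** *Let $V$ be a nonempty compact polyhedron or compact semialgebraic set. The following statements are equivalent:*

(i) *every Euclidean Debreu game in which each best reply set is a singleton or is homeomorphic to $V$ has an equilibrium;*

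(ii) *all reduced Betti numbers of $V$ vanish.*

*If* (ii) *fails, the game without an equilibrium can be chosen with constant constraint maps and Lipschitz or continuous distance costs as in Lemma* 4.1.

*Proof.* Such a set is a Euclidean neighborhood retract. Apply Theorem 4.2 to the class consisting of the singletons and the copies of $V$. The last assertion describes the game in Step 4 of Lemma 4.1. □

*Remark 5.1.* The number of players in this game comes from the nilpotence theorem. The proof gives no explicit bound for it.
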